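# How Many Points Does a Structural Property Need?

Claude

*Autonomous unpublished manuscript*

Smith and McCardle (2002) showed that every closed convex cone property of a value function can be tested by inequalities comparing finitely many function values. None of their examples uses more than four points. We ask when the number of points can be bounded. For properties defined by strictly feasible, constant-coefficient linear conditions on the Hessian, either four points suffice or no fixed number does. The first case occurs exactly when the property is an intersection of conditions of the form $\partial_a\partial_b f\ge 0$. The second includes closed convex cone properties that dynamic programs preserve. We also obtain necessary conditions for higher derivatives and variable coefficients.

Finally, we show that the three-point "mixing property" claimed for Smith and McCardle's technology adoption model is false whenever at least two periods remain. A version with normal noise is true. For convex, monotone functions satisfying that version, the best $N$-point inequalities have an error of exact order $N^{-2}$.

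## 1. INTRODUCTION

Structural properties of value functions are usually described in two ways. One signs derivatives: a function is supermodular if its cross partial derivatives are nonnegative. The other compares function values, in this case at the four corners of a rectangle. The first is convenient for checking a given reward function. The second is convenient for dynamic programming, because it makes sense after maximization has destroyed smoothness.

Smith and McCardle (2002) built a general theory on the second description. Their Proposition 1 represents every closed convex cone (C3) property by linear inequalities, each involving finitely many points. Their conditions on transitions and on actions are then stated one inequality at a time. The proposition does not bound the number of points, although monotonicity needs two, convexity three, and supermodularity four.

This paper asks whether that representation can be improved to one of bounded size. For conditions on second derivatives, we find that the familiar examples are essentially the only ones for which it can. In every other strictly feasible case, and for every $N$, some quadratic function violates the property and yet agrees on any $N$ points with a function that satisfies it.

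We introduce two models in §2. In §3 we prove the classification (Proposition 1), extend the lower bound to other derivative conditions, and apply it to the first model. In §4 we turn to the second model, for which Smith and McCardle proposed a three-point inequality expressing a preference for early resolution of uncertainty. We refute this inequality, replace it, and determine how accurately $N$ points can express the replacement. Their general propositions are unaffected, as is their conclusion that more precise observations raise the value. The longer proofs are in the appendix.

The positive side of our classification is classical. Topkis (1998) treats supermodularity. Eeckhoudt and Schlesinger (2006) and Eeckhoudt et al. (2007) characterize signs of higher and mixed derivatives by comparisons of simple lotteries. Athey (1998) studies closed convex cone properties in general. Our contribution is the converse.

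The closest negative results we know concern a single equation. Walsh (1936) showed that the mean value property on the vertices of regular polygons with a fixed number of sides forces a function to be a harmonic polynomial. Berenstein and Dostal (1974) studied polynomial divisors of exponential sums. Our Lemma 2 and Proposition 2 are variants of their ideas, and we claim little novelty for them. Such results do not settle the question for systems of inequalities, where one condition can absorb the error made in discretizing another. For systems we need an interpolation bound that is uniform over all sets of $N$ points (Lemma 1). We obtain it by induction on clusters, a familiar device in smooth extension problems. In the language of that subject (Fefferman 2005), we show that a finiteness principle fails.

## 2. EXAMPLE APPLICATIONS

In both models, $k$ is the number of periods remaining, $v_0\equiv0$, and $0<\delta\le1$ is the discount factor.

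### 2.1. Two-Factor Investment Model

A firm may pay $K$ for a project worth $x_1^\alpha x_2^\beta$, where $x_1,x_2>0$ and $\alpha,\beta>1$. If it waits, the factors are multiplied by positive shocks $(\tilde z_1,\tilde z_2)$, which take finitely many values and have a distribution independent of the state. Thus

$$v_k(x)=\max\{x_1^\alpha x_2^\beta-K,\ \delta\,\mathrm E[v_{k-1}(\tilde z_1x_1,\tilde z_2x_2)]\}.$$

The payoff is convex in each factor but is not jointly convex. With $\rho^2=(\alpha-1)(\beta-1)/(\alpha\beta)$, it satisfies

$$\sigma_1^2f_{11}+2r\sigma_1\sigma_2f_{12}+\sigma_2^2f_{22}\ge0\quad\text{for all }\sigma_1,\sigma_2\ge0,\ |r|\le\rho. \tag{1}$$

That is, to second order it benefits from any small mean-zero risk whose correlation is at most $\rho$ in absolute value. We will show that (1) defines a C3 property that the value functions inherit, and that this property has no test of bounded size.

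### 2.2. Technology Adoption Model

This is the model in §2.2 of Smith and McCardle (2002), with the variance $\tau$ in place of the precision $1/\tau$. A firm's belief about a technology is normal with mean $m$ and variance $\tau>0$. It can reject the technology, adopt it for $Am-K$ with $A>0$, or pay $c>0$ for an observation of precision $t>0$. Let $\phi(\tau)=\tau/(1+t\tau)$ be the posterior variance and let $Z$ be standard normal. Then

$$v_k(m,\tau)=\max\Big\{0,\ Am-K,\ -c+\delta\,\mathrm E\big[v_{k-1}\big(m+\sqrt{\tau-\phi(\tau)}\,Z,\ \phi(\tau)\big)\big]\Big\}.$$

Given a random variable $\xi$, we say that $f$ has the *mixing property for $\xi$* if

$$f(m,\tau)\le \mathrm E[f(m+\sqrt h\,\xi,\ \tau-h)]\quad\text{for all }m\text{ and }0<h<\tau. \tag{2}$$

Smith and McCardle assert that $v_k$ has this property when $\xi=\pm1$ with equal probabilities.

## 3. TESTS OF BOUNDED SIZE

### 3.1. Definitions

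Let $X\subseteq\mathbb R^n$ be nonempty, open, and convex. "Smooth" means infinitely differentiable. A property is C3 if the functions satisfying it form a convex cone that is closed in the topology of pointwise convergence.

DEFINITION 1. An *$N$-point inequality* has the form $\sum_{x\in F}\lambda_xf(x)\ge0$, where $F\subset X$ has at most $N$ points. It is *valid* for a class of functions if every member satisfies it. An *$N$-point test* for a property $P$ is a family of $N$-point inequalities whose smooth solutions are exactly the smooth functions satisfying $P$.

The family may be infinite, and its points and weights are unrestricted. Because only smooth functions enter the definition, our lower bounds hold however $P$ is extended to nonsmooth functions.

DEFINITION 2. A function $f$ *mimics $P$ on $N$ points* if, for every $F\subset X$ with at most $N$ points, some smooth function satisfying $P$ agrees with $f$ on $F$.

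If a smooth function violates $P$ but mimics it on $N$ points, then $P$ has no $N$-point test.

A *form* is a real homogeneous polynomial, and $p(D)$ denotes the differential operator associated with a form $p$. Given a set $S$ of forms of degree $d\ge1$, let $P_S$ be the property

$$p(D)f\ge0\ \text{ on }X\quad\text{for all }p\in S.$$

We may take $S$ to be a closed convex cone without changing the property. We call this cone *strictly feasible* if some form $Q_1$ of degree $d$ has $p(D)Q_1>0$ for every nonzero $p\in S$. Equivalently, $S$ contains no line, so it imposes no equation.¹

### 3.2. The Main Result

PROPOSITION 1. *Let $S$ be a strictly feasible closed convex cone of forms of degree $d$.*

(a) *Suppose some extreme ray of $S$ is spanned by a form with no real linear factor. Then, for every $N$, some form of degree $d$ violates $P_S$ but mimics it on $N$ points. Hence $P_S$ has no $N$-point test for any $N$.*

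(b) *Otherwise, if $d=2$, then $P_S$ is an intersection of conditions $\partial_a\partial_bf\ge0$ with $a,b\in\mathbb R^n$, and it has a four-point test.*

The proof rests on the following lemma, which is proved in the appendix. It allows us to raise $p(D)f$ everywhere without changing $f$ at $N$ given points. The effect on the other derivatives of order $d$ is bounded, however the points are placed. We write $|D^du|$ for the largest absolute value of a partial derivative of order $d$, and we use the maximum norm on $\mathbb R^n$.

LEMMA 1. *Let $p$ be a form of degree $d\ge1$ with no real linear factor. There are a form $Q$ of degree $d$ with $p(D)Q=1$ and, for each $N$, positive constants $c_N,C_N,R_N$ with the following property. For every $F\subset\mathbb R^n$ with at most $N$ points and every $x_0\in F$, there is a smooth $u$ on $\mathbb R^n$ such that*

$$u=0\text{ on }F,\qquad p(D)u\ge c_N,\qquad |D^du|\le C_N,$$

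*and $u(x)=Q(x-x_0)$ whenever $|x-x_0|\ge R_N\operatorname{diam}F$.*

PROOF OF PROPOSITION 1. The set $B=\{q\in S:q(D)Q_1=1\}$ is compact and convex, and it generates $S$.

(a) A form has a real linear factor exactly when it vanishes on a real hyperplane through the origin, so such forms make up a closed set. By Straszewicz's theorem, each extreme point of $B$ is a limit of exposed points (Rockafellar 1970, Theorem 18.6). Some exposed point $p$ therefore has no real linear factor. Because $p$ is exposed, there is a form $Q_0$ of degree $d$ with $q(D)Q_0\ge0$ for $q\in B$ and equality only at $q=p$.

Let $f=Q_0-\varepsilon Q_1$ with $\varepsilon>0$. Then $p(D)f=-\varepsilon$, so $f$ violates $P_S$. Given a nonempty $F$ with at most $N$ points, take $u$ from Lemma 1 and set

$$g=f+(2\varepsilon/c_N)u.$$

This function agrees with $f$ on $F$. Since $|D^du|\le C_N$, there is an open neighborhood of $p$, independent of $F$, in which $q(D)u\ge c_N/2$. For $q\in B$ in this neighborhood, $q(D)g\ge0-\varepsilon+\varepsilon=0$.

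On the rest of $B$, which is compact, $q(D)Q_0$ is bounded away from zero. The other terms of $q(D)g$ are $O(\varepsilon)$, uniformly in $F$. A single sufficiently small $\varepsilon$ therefore makes $g$ satisfy $P_S$ for every $F$.

(b) The set $B$ is the convex hull of its extreme points, and each of these has the form $(a\cdot\zeta)(b\cdot\zeta)$. For smooth $f$, the condition $\partial_a\partial_bf\ge0$ is equivalent to

$$f(x+ha)+f(x+hb)\le f(x)+f(x+ha+hb)$$

for all $x$ and $h>0$ for which the four points lie in $X$. One direction follows by integration, and the other by letting $h\to0$. □

Some examples illustrate the dividing line.

1. *Convex, Concave, Supermodular.* These correspond to $b=a$, to $b=-a$, and to pairs of distinct coordinate vectors.

2. *Bounded Correlation.* The cone in (1) consists of the forms $s_{11}\zeta_1^2+2s_{12}\zeta_1\zeta_2+s_{22}\zeta_2^2$ with $s_{11},s_{22}\ge0$ and $s_{12}^2\le\rho^2s_{11}s_{22}$. At $\rho=0$ the property is convexity in each variable, and at $\rho=1$ it is joint convexity. Both have three-point tests. For $0<\rho<1$, the cone is an invertible linear image of the positive semidefinite cone, and $\zeta_1^2+2\rho\zeta_1\zeta_2+\zeta_2^2$ spans an extreme ray. This form is positive definite, so there is no test of bounded size.

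3. *Completely Positive Hessian.* Here the Hessian must be a sum of matrices $aa^{\mathsf T}$ with $a\ge0$, as it is when costs are sums of convex functions of resource usage. The cone $S$ consists of the quadratic forms that are nonnegative on the positive orthant. For $n\le4$, each is the sum of a positive semidefinite form and a form with nonnegative coefficients (Diananda 1962), so four points suffice. For $n=5$, the form $(\sum\zeta_i)^2-4\sum\zeta_i\zeta_{i+1}$, with indices modulo 5, is extreme (Hall and Newman 1963). It has rank five, so no fixed number of points suffices.

4. *Adding Monotonicity.* If $X$ is bounded, requiring $f$ also to be increasing does not change the classification. The last assertion of Lemma 1 and the bound on $D^du$ bound the gradient of $u$ on $X$, uniformly in $F$. We can therefore add one large multiple of $\sum x_i$ to both $f$ and $g$.

### 3.3. Other Derivative Conditions

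For a single condition, the classification is complete at every order.

PROPOSITION 2. *Let $p$ be a nonzero form of degree $d\ge1$. If $p$ is a product of real linear forms, the property $p(D)f\ge0$ has a $2^d$-point test. Otherwise every function mimics it on any finite number of points, so it implies no nontrivial finite inequality.*

PROOF. In the first case, use iterated differences along the $d$ directions, as in Proposition 1(b). In the second, $p$ has a nonconstant real factor $p_0$ with no real linear factor. By Lemma 2 in the appendix, solutions of $p_0(D)f=0$ take arbitrary values on any finite set. □

The lower bound also allows state-dependent coefficients and lower-order terms, provided the offending condition can bind on its own.

PROPOSITION 3. *Let $L_1,\dots,L_J$ be linear differential operators of order at most $d\ge1$ with continuous coefficients, and let $P$ require $L_jf\ge0$ on $X$ for all $j$. Suppose a smooth $f_0$ has $L_1f_0(x_0)=0$ and $L_jf_0(x)>0$ for all $(j,x)\ne(1,x_0)$. If the part of $L_1$ of order $d$ at $x_0$ is $p(D)$, where $p$ has no real linear factor, then $P$ has no $N$-point test for any $N$.*

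PROOF. Take $x_0=0$, and let $B_r$ be the closed ball of radius $r$. Given $F$ with at most $N$ points, apply Lemma 1 to $(F\cap B_{2r})\cup\{0\}$, and write $c'=c_{N+1}$. The resulting $u$ equals $Q$ outside a ball of radius $O(r)$. By Taylor's theorem, its derivatives of order less than $d$ are $O(r)$ on $B_{2r}$, uniformly in $F$. We can thus fix $r$, independently of $F$, so that $B_{2r}\subset X$ and both $L_1u\ge c'/2$ and $L_1Q\le2$ hold on $B_{2r}$.

Let $\chi$ be smooth, equal to 1 on $B_r$, and zero outside $B_{2r}$. Put

$$f=f_0-\varepsilon\chi Q,\qquad g=f+(4\varepsilon/c')\chi u.$$

Then $L_1f(0)=-\varepsilon$, $g=f$ on $F$, and $L_1g\ge0$ on $B_r$. All the remaining conditions on $B_{2r}$ hold for $f_0$ with a uniform positive margin. They therefore hold for $g$ when $\varepsilon$ is small, independently of $F$. Outside $B_{2r}$, we have $g=f_0$. □

### 3.4. Example Application

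We return to the investment model, where $0<\rho<1$. Let $U_\rho$ consist of the functions that are convex in each variable and satisfy (1) in the sense of distributions.

This is a C3 property. On a rectangle, a function convex in each variable is bounded above and below in terms of its values at the center and the four corners. These bounds give a Lipschitz constant on any smaller concentric rectangle. A pointwise convergent net in $U_\rho$ therefore converges locally uniformly, and (1) passes to the limit.

The cone is also closed under maxima. Each condition in (1) states either convexity in one variable or subharmonicity after a linear change of variables, and maxima preserve both. Finally, $U_\rho$ contains the constants and is invariant under rescaling either coordinate. By induction, every $v_k$ belongs to $U_\rho$.

Smith and McCardle's Proposition 1 thus represents this property by finite inequalities. Example 2 shows that every such representation contains inequalities of arbitrarily large size.

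Their condition on transitions cannot be truncated either. Take $X$ to be a bounded open rectangle, fix $N$, and let $f$ be the quadratic from Proposition 1(a). Rescale it and add a constant to obtain $\pi:X\to[0,1]$. Fix points $y$ and $y\pm he_1$ in $X$, with $h>0$. From state $x$, move to each of $y\pm he_1$ with probability $\pi(x)/2$, and to $y$ otherwise.

For any $u\in U_\rho$, the conditional expectation of $u$ is a constant plus a nonnegative multiple of $\pi$. These transitions therefore satisfy the stochastic version of every valid $N$-point inequality. Yet with current reward zero and final reward $x_1^2$, both in $U_\rho$, the two-period value is $\delta(y_1^2+h^2\pi(x))$, which is not in $U_\rho$.

## 4. THE MIXING PROPERTY

### 4.1. Bounded and Normal Mixtures

Let $\mathcal M$ be the set of continuous functions on $\mathbb R\times(0,\infty)$ that are $O(1+m^2+\tau)$, convex in $m$, increasing in $\tau$, and satisfy (2) for $\xi=Z$. This is a convex cone. It is closed under maxima and contains the affine functions of $m$.

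PROPOSITION 4. *In the technology adoption model, with any $A,c,t>0$, any $K$, and $0<\delta\le1$:*

(a) *every $v_k$ belongs to $\mathcal M$ and is increasing in $t$;*

(b) *if $k\ge2$ and $\xi$ is any bounded random variable, $v_k$ violates the mixing property for $\xi$.*

PROOF. (a) Let $G_h$ denote averaging in $m$ over normal noise of variance $h$. The continuation operator is

$$(\mathcal Tu)(\cdot,\tau)=G_{\tau-\phi(\tau)}u(\cdot,\phi(\tau)).$$

For $u\in\mathcal M$, the function $\mathcal Tu$ is continuous, is convex in $m$, and has the required growth. It is increasing in $\tau$ because both $\phi(\tau)$ and $\tau-\phi(\tau)$ are increasing. By (2), $G_{\tau-s}u(\cdot,s)$ is decreasing in $s\in(0,\tau]$. Hence, for $\tau'<\tau$,

$$G_{\tau-\tau'}(\mathcal Tu)(\cdot,\tau')=G_{\tau-\phi(\tau')}u(\cdot,\phi(\tau'))\ge(\mathcal Tu)(\cdot,\tau).$$

Thus $\mathcal Tu\in\mathcal M$. Since $\phi(\tau)$ decreases in $t$, the same observation shows that $\mathcal Tu$ increases in $t$. Both claims follow by induction.

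(b) We have $v_1=(Am-K)^+$ and $v_k\ge v_1$ for $k\ge1$. Suppose $|\xi|\le b$, and put $m=K/A-b\sqrt\tau$. For $k\ge2$,

$$v_k(m,\tau)\ge-c+\delta A\sqrt\tau\ \mathrm E\big[\big(\sqrt{1-\phi(\tau)/\tau}\,Z-b\big)^+\big].$$

The right side tends to infinity with $\tau$. Fix $\tau$ so that it is positive.

Next, whenever $A\sqrt{\tau'}\le c$, we have $v_k(\cdot,\tau')=v_1$ for all $k\ge1$. This follows by induction: $\phi(\tau')<\tau'$, so investigating is worth at most $-c+v_1+A\sqrt{\tau'}$. Choose such a $\tau'<\tau$ and set $h=\tau-\tau'$. Then $m+\sqrt h\,\xi\le K/A$, so the right side of (2) is zero while the left side is positive. □

Part (a) is an instance of the principle that information has nonnegative value (Blackwell 1953). Part (b) refutes the binary mixing property, and shows that neither a larger spread nor more outcomes will rescue it. The published argument uses the same distribution for the revision of the estimate on both sides of the inequality. In fact, that distribution depends on the prior variance, which differs between the two sides.

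### 4.2. The Accuracy of $N$-Point Inequalities

For smooth functions, normal mixing implies $f_\tau\le\frac12f_{mm}$. To measure how well finite inequalities capture the constant $\frac12$, consider

$$f_\varepsilon(m,\tau)=m^2+(1+\varepsilon)\tau.$$

This function belongs to $\mathcal M$ for $\varepsilon=0$ but not for $\varepsilon>0$. Let $\varepsilon_N$ be the supremum of those $\varepsilon\ge0$ for which $f_\varepsilon$ satisfies every $N$-point inequality valid for $\mathcal M$.²

PROPOSITION 5. *There are absolute constants $\kappa_1,\kappa_2>0$ such that $\kappa_1N^{-2}\le\varepsilon_N\le\kappa_2N^{-2}$ for all $N\ge8$.*

The proof is in the appendix. The upper bound gives explicit inequalities that hold for the value functions and have a single point on the left side. Unlike the binary mixing inequality, they retain a small weight on two distant points at the *original* variance. Their other weights come from splitting mass between neighboring grid points, as in dual quantization (Pagès and Wilbertz 2012). The lower bound shows that no choice of points and weights improves on their order of accuracy.

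## 5. SUMMARY

The inequality representation of C3 properties cannot in general be made of bounded size, even for properties that are defined by second derivatives and preserved by dynamic programs. Among strictly feasible, constant-coefficient conditions on the Hessian, bounded tests exist exactly for intersections of conditions $\partial_a\partial_bf\ge0$, and four points then suffice. The normal mixing property, combined with convexity and monotonicity, requires on the order of $\varepsilon^{-1/2}$ points for accuracy $\varepsilon$.

Two questions remain open here. For systems of order three or more, we have proved only a necessary condition for a bounded test. Also, the proof of Lemma 1 uses compactness, so Proposition 1 comes with no explicit rate.

## APPENDIX

LEMMA 2. *Let $p$ be a form of degree $d\ge1$ with no real linear factor. Given distinct points $y_1,\dots,y_j\in\mathbb R^n$ and real polynomials $\pi_1,\dots,\pi_j$ of degree less than $d$, there is a real polynomial $H$ with $p(D)H=0$ whose derivatives of orders $0,\dots,d$ at $y_i$ agree with those of $\pi_i$, for every $i$.*

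PROOF. Every linear functional on the finite-dimensional space of data has the form

$$\Lambda(H)=\sum_i(q_i(D)H)(y_i),\qquad \deg q_i\le d.$$

Suppose $\Lambda$ vanishes on all polynomial solutions of $p(D)H=0$. It suffices to show that $p$ divides every $q_i$, since $\Lambda$ then vanishes on the prescribed data.

Expand $E(\zeta)=\sum_iq_i(\zeta)e^{y_i\cdot\zeta}$ into homogeneous parts $E_l$. For a form $H$ of degree $l$, we have $\Lambda(H)=E_l(D)H$. The pairing $\langle a,H\rangle=a(D)H$ is an inner product on forms of each degree, and multiplication by $p$ is adjoint to $p(D)$. Since $E_l$ is orthogonal to the kernel of $p(D)$, it is divisible by $p$.

Let $r$ be an irreducible complex factor of $p$; it is homogeneous. Put $\Pi(\zeta)=\prod_{i<i'}(y_i-y_{i'})\cdot\zeta$. If $\zeta\in\mathbb C^n$ and $r(\zeta)=0$, then

$$\sum_iq_i(s\zeta)e^{s\,y_i\cdot\zeta}=E(s\zeta)=0\quad\text{for all }s\in\mathbb C.$$

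If also $\Pi(\zeta)\ne0$, the exponents are distinct. Distinct exponentials are linearly independent over the polynomials, so every $q_i(\zeta)=0$.

Thus $q_i\Pi$ vanishes wherever $r$ does, and $r$ divides $q_i\Pi$ by the Nullstellensatz. It does not divide $\Pi$, because $p$ has no real linear factor. Hence $r$ divides every $q_i$. Divide $p$, $E$, and the $q_i$ by $r$, and repeat with the remaining factors. □

PROOF OF LEMMA 1. After a linear change of coordinates, we may assume that $p(e_l)\ne0$ for every coordinate vector $e_l$. Put

$$Q(x)=\frac1n\sum_{l=1}^n\frac{x_l^d}{d!\,p(e_l)},$$

so that $p(D)Q=1$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 for $|x|\le1$ and 0 for $|x|\ge2$.

*Step 1: A fixed set of points.* Given distinct $y_1,\dots,y_j$, we construct a smooth $U$ and a number $\lambda>0$ such that

$$p(D)U>0,\qquad U=\lambda Q(\cdot-y_i)\text{ near each }y_i,\qquad U=Q\text{ outside a bounded set}. \tag{A1}$$

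Choose $\ell>\max_i|y_i|$. Let $\gamma$ be a smooth function of one variable that vanishes on $[-\ell,\ell]$, with $\gamma^{(d)}\ge0$ everywhere and $\gamma^{(d)}(s)=1$ for $|s|\ge2\ell$. Set

$$G(x)=\frac1n\sum_l\frac{\gamma(x_l)}{p(e_l)}.$$

Then $G$ vanishes near each $y_i$. Moreover, $p(D)G=\frac1n\sum_l\gamma^{(d)}(x_l)$ is nonnegative, and it is at least $1/n$ for $|x|\ge2\ell$.

The function $\gamma(s)-s^d/d!$ has a compactly supported $d$th derivative. For large $T$ and $i<d$, the derivatives of $G-Q$ of order $i$ are therefore $O(T^{d-1-i})$ on $|x|\le2T$. Put $G_T=Q+\chi(x/T)(G-Q)$. Leibniz's rule gives

$$p(D)G_T=1-\chi(x/T)+\chi(x/T)\,p(D)G+O(1/T),$$

with the error supported on $T\le|x|\le2T$. Fix $T\ge2\ell$ so large that $p(D)G_T\ge1/(2n)$ for $|x|\ge2\ell$. On $|x|\le2\ell$, we have $G_T=G$.

Take $H$ from Lemma 2 with $\pi_i=Q(\cdot-y_i)-Q$, and set

$$U_1=G_T+\lambda\,\chi\big(x/(2\ell)\big)(Q+H).$$

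For $|x|\le2\ell$, we have $p(D)U_1\ge\lambda$. Elsewhere $p(D)U_1\ge1/(2n)-O(\lambda)$, which is positive for small $\lambda$. Fix such a $\lambda$.

At $y_i$, the difference $U_1-\lambda Q(\cdot-y_i)$ vanishes together with its derivatives through order $d$. Its product with $\chi((x-y_i)/\eta)$ therefore has $d$th derivatives of size $O(\eta)$. Subtracting these products from $U_1$, with $\eta$ small, gives (A1). Because $U=Q$ far away, $p(D)U$ is bounded away from zero and $|D^dU|$ is bounded.

*Step 2: Uniformity.* We use induction on $N$. If $F$ is a single point, take $u=Q(\cdot-x_0)$. Otherwise we may assume that $x_0=0$ and $\operatorname{diam}F=1$, because translations and the rescaling $u\mapsto s^du(\cdot/s)$ preserve the bounds. List $F$ as an $N$-tuple beginning with 0, allowing repetitions. These tuples form a compact set, so it suffices to find constants that work in a neighborhood of each one.

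Fix a tuple and let $y_1,\dots,y_j$ be its distinct entries. Then $j\ge2$. Take $U$ from (A1). Choose $\eta>0$ so that the balls of radius $2\eta$ about the $y_i$ are disjoint and $U=\lambda Q(\cdot-y_i)$ on the $i$th ball.

A tuple within a small distance $\omega$ of the fixed tuple splits into clusters $F_i$ near the $y_i$, each with at most $N-1$ points. Choose $z_i\in F_i$, and let $u_i$ be the function given for $(F_i,z_i)$ by the induction hypothesis. If $(2R_{N-1}+1)\omega<\eta$, then $u_i(x)=Q(x-z_i)$ for $|x-y_i|\ge\eta$. Define

$$u=U+\lambda\sum_i\chi\big((x-y_i)/\eta\big)\,\big(u_i-Q(\cdot-y_i)\big).$$

Within distance $\eta$ of $y_i$, we have $u=\lambda u_i$. There $u$ vanishes on $F_i$ and obeys the inductive bounds multiplied by $\lambda$. At distances between $\eta$ and $2\eta$, the difference $u-U$ is a fixed cutoff times $\lambda[Q(\cdot-z_i)-Q(\cdot-y_i)]$, so its $d$th derivatives are $O(\omega)$. Everywhere else $u=U$.

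For sufficiently small $\omega$, all the required bounds therefore hold uniformly over the neighborhood. A finite subcover completes the induction. □

PROOF OF PROPOSITION 5. *Upper bound.* Let $J=\lfloor N/2\rfloor-1\ge3$, and put $y_j=j/(J-|j|)$ for $|j|<J$. These points span $[-(J-1),J-1]$. For $0\le j\le J-2$,

$$y_{j+1}-y_j=\frac{J}{(J-j)(J-j-1)}\le\frac{2(1+y_j)^2}{J}.$$

Let $B_h$ be standard Brownian motion. Let $\theta$ be the smaller of 1 and the first time that $|B_h|=J-1$. By Doob's inequality, $q=\Pr(\theta<1)\le(J-1)^{-2}$.

For $u\in\mathcal M$, the process $u(B_h,2-h)$, $0\le h\le1$, is a continuous submartingale. Hence $u(0,2)\le\mathrm E[u(B_\theta,2-\theta)]$. When $\theta<1$, use monotonicity to raise the second argument to 2. When $\theta=1$, use convexity to bound $u(B_1,1)$ by linear interpolation between the $y_j$. We obtain

$$u(0,2)\le\frac q2\,\big[u(J-1,2)+u(1-J,2)\big]+\sum_j\lambda_ju(y_j,1), \tag{A2}$$

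where the $\lambda_j\ge0$ do not depend on $u$ and sum to $1-q$. This valid inequality has $2J+2\le N$ points.

Linear interpolation overestimates $m^2$ by at most one quarter of the squared gap, and $\mathrm E[B_\theta^2]\le1$. For $f_\varepsilon$, the right side of (A2) minus the left side is therefore at most

$$1+J^{-2}\,\mathrm E[(1+|Z|)^4]-(1+\varepsilon)(1-q).$$

This is negative when $\varepsilon>\kappa_2N^{-2}$, for a suitable absolute constant $\kappa_2$.

*Lower bound.* Write $x=(m,\tau)\in\mathbb R^2$, $\|x\|=(m^2+|\tau|)^{1/2}$, and $L=\frac12\partial_m^2-\partial_\tau$. Note that $\|\cdot\|$ satisfies the triangle inequality. For any $F\subset\mathbb R^2\setminus\{0\}$ with at most $N$ points, we will construct a smooth $u$, with $u_{mm}$ and $u_\tau$ bounded, such that

$$u(0)=0,\qquad u\le0\text{ on }F,\qquad Lu\ge1,\qquad u_{mm},\,u_\tau\ge-N^2/\kappa_1. \tag{A3}$$

This suffices. Let $\varepsilon=\kappa_1N^{-2}$, and let $F'$ be any set of at most $N$ states. For each $x_0\in F'$, apply (A3) to the other points translated by $-x_0$, and set $g=f_\varepsilon+\varepsilon u(\cdot-x_0)$. Then $g_{mm}\ge0$, $g_\tau\ge0$, and $Lg\ge0$. The bounds on derivatives give the required growth, and Itô's formula gives (2), so $g\in\mathcal M$.

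Moreover, $g\le f_\varepsilon$ on $F'$, with equality at $x_0$. The maximum of these functions over $x_0\in F'$ belongs to $\mathcal M$ and agrees with $f_\varepsilon$ on $F'$. Hence $f_\varepsilon$ satisfies every valid $N$-point inequality.

*Step 1: A kernel.* Let $\Gamma(m,\tau)=(2\pi\tau)^{-1/2}e^{-m^2/(2\tau)}$ for $\tau>0$, and let $\Gamma=0$ otherwise. Let $W=\Gamma*\psi$, where the convolution is in both variables and $\psi$ is the multiple of $\operatorname{sech}(m)\operatorname{sech}(\tau)$ for which $W(0)=1$. Since $|\psi_{mm}|,|\psi_\tau|\le\psi$,

$$W>0,\qquad LW=-\psi<0,\qquad |W_{mm}|,\,|W_\tau|\le W.$$

The function $W$ and its derivatives are bounded. For $\|x\|\ge1/2$,

$$W=O(\|x\|^{-1}),\qquad W_m=O(\|x\|^{-2}),\qquad W_{mm},\,W_\tau=O(\|x\|^{-3}). \tag{A4}$$

To verify (A4), split $\Gamma$ with a rescaled smooth cutoff into a part supported in $\|\cdot\|\le\|x\|/2$ and a part supported in $\|\cdot\|\ge\|x\|/4$. In the first part, differentiate $\psi$ and use its exponential decay. In the second, differentiate the kernel, using that $\Gamma$ is smooth away from 0 and $\Gamma(sm,s^2\tau)=\Gamma(m,\tau)/s$.

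*Step 2: Points at one scale.* Consider $N'\le N$ points $(m_i,\tau_i)$ in the ring $1\le\|x\|<2$. For $0<\eta\le1$, put

$$V(m,\tau)=\sum_iW\big((m-m_i)/\eta,\ (\tau-\tau_i)/\eta^2\big).$$

By (A4), there is an absolute constant $C\ge1$ such that $V,|V_m|,|V_{mm}|,|V_\tau|\le CN'\eta$ outside the enlarged ring $1/2<\|x\|<4$. Set $\eta=1/(48CN)$.

Let $\Theta$ be smooth, increasing, and concave, with $\Theta(s)=s$ for $s\le1$ and $\Theta$ constant for $s\ge2$. Put $w=\Theta(V)$. Then $w\ge0$ everywhere, $w\ge1$ at the given points, and $w=V$ outside the enlarged ring. The chain rule gives

$$Lw=\Theta'(V)LV+\tfrac12\Theta''(V)V_m^2\le0,\qquad w_{mm},\,w_\tau\le\Theta'(V)\,\eta^{-2}V\le2\eta^{-2}.$$

Now let $\hat w=w-w(0)-m\,w_m(0)$. For $\|x\|\le1/2$, Taylor's theorem gives $|\hat w|\le CN'\eta\|x\|^2$. For $\|x\|\ge1/2$, the subtracted terms have absolute value at most $CN'\eta(1+|m|)\le6CN'\eta\|x\|^2$. Hence

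$$\hat w\ge-6CN'\eta\|x\|^2\ \text{ everywhere},\qquad \hat w\ge\big(\tfrac14-6CN'\eta\big)\|x\|^2\ \text{ at the given points}. \tag{A5}$$

*Step 3: All scales.* Divide $F$ among the rings $s\le\|x\|<2s$, where $s$ ranges over the integer powers of 2. For each occupied ring, rescale its points to the unit ring, construct $\hat w$, and put $w_s(m,\tau)=s^2\hat w(m/s,\tau/s^2)$. This rescaling preserves (A5), the sign of $L\hat w$, and the bounds on $\hat w_{mm}$ and $\hat w_\tau$. Define

$$u=m^2-8\sum_sw_s.$$

Then $u(0)=0$ and $Lu\ge1$. The numbers $N'$ sum to at most $N$, and $6CN\eta=1/8$. By (A5), $\sum_sw_s\ge\|x\|^2/8$ on $F$, so $u\le0$ there.

Each $x$ lies in at most three enlarged rings. The other rings together contribute at most $CN\eta\le1$ to the sums of $\partial_m^2w_s$ and of $\partial_\tau w_s$. Therefore

$$u_{mm},\,u_\tau\ge-8(6\eta^{-2}+1)\ge-56(48C)^2N^2.$$

This proves (A3) with $1/\kappa_1=56(48C)^2$. □

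## ENDNOTES

1. Strict feasibility cannot be dropped from the classification. On $\mathbb R^2$, the conditions $f_{11}+f_{22}=0$ and $f_{12}\ge0$ force $f$ to be quadratic, by Liouville's theorem. They therefore have a five-point test. Every valid condition $\partial_a\partial_bf\ge0$ follows from convexity along $(1,1)$ and concavity along $(1,-1)$, and these do not imply that $f$ is harmonic.

2. The lower bound concerns inequalities valid for the whole class $\mathcal M$. The value functions of a particular model may satisfy further inequalities. Proposition 3 does not apply here, because the second-order part of $L$ has a real linear factor.
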